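# A vertex theorem for Set Membership identification of nonlinear systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonlinear regression function is to be identified from finitely many data, given bounds on the noise and on its derivatives of order $m\ge1$. We show that, as far as any $k$ regressors are concerned, the infinite dimensional set of unfalsified systems can be replaced by a polytope with few vertices. Suppose that this set is nonempty and that the measured regressors determine polynomials of degree below $m$. Then there is a polytope of models, all unfalsified once the prior bounds are enlarged by a factor $1+\eta$, that matches every unfalsified system at any $k$ points of a given bounded domain, up to a resolution $h$. For fixed dimension, $m$, $k$ and $\eta$, the number of vertices is polynomial in $\log(1/h)$, uniformly in the number, location and values of the data. The degree must grow linearly with $k$.

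If the assumptions are validated with a margin and the noise bounds are positive, polylogarithmically many unfalsified models give nearly optimal uncertainty bounds. If they are incrementally stable with prescribed constants, so is every unfalsified system, with weaker constants and, for $m=1$, a small offset. Their simulations then give a nearly optimal output estimate over an infinite horizon, provided trajectories stay in the domain. The constants are large, so the results are structural rather than numerical.

*Keywords:* Set Membership identification; Nonlinear systems; Vertex results; Model ensembles; Incremental stability; Whitney extension

## 1. Introduction

Let a discrete time system be governed by

$$y^{t+1}=f_o(w^t),\tag{1}$$

where the regressor $w^t\in\mathbb R^n$ lists $y^t$, possibly some earlier outputs, and finitely many input samples. The function $f_o$ is known only through $T$ noisy measurements. In Set Membership (SM) identification, bounds are assumed on the noise and on the regularity of $f_o$. Conclusions must then hold on the whole Feasible Systems Set $FSS$ of functions compatible with these bounds and with the data.

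Milanese and Novara (2004) solved the identification problem under a gradient bound. They found the pointwise supremum and infimum of $FSS$, and showed that both belong to its closure. Thus two unfalsified models display all the uncertainty on $f_o(w)$, for every $w$.

This description has two limits. It concerns one regressor at a time, whereas simulation and stability depend on the values that a single function takes at several regressors. It is also tied to first order smoothness: under a bound on higher derivatives, the maximum of two feasible functions need not be feasible.

For parametric uncertainty, robust control relies on vertex results, which reduce a continuum of systems to a short list (Kharitonov, 1978). One might expect no such list to exist for $FSS$. Covering a ball of functions of smoothness $m$ on a domain of radius $R$, with accuracy of order $h^m$, takes $\exp(c(R/h)^n)$ functions (Kolmogorov & Tikhomirov, 1959).

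In this paper a vertex theorem is nevertheless obtained, for every $m$ and $n$. Let $D=\binom{n+m-1}{n}$. If $FSS$ is nonempty and the measured regressors determine polynomials of degree below $m$, there are at most

$$e^{C/\eta}\,\bigl(\log_2(R/h)\bigr)^{2kD}$$

models, feasible for prior bounds enlarged by $1+\eta$, whose convex hull reproduces every feasible function at any $k$ points, up to resolution $h$. The constant $C$ depends only on $m,n,k$ and the norm used for derivatives. The vertices can be taken in $FSS$ itself, with a small relative error, when the assumptions are validated with a margin. This gives a finite stability test that needs no common Lyapunov function, and so bears on the stability question left open by Milanese and Novara (2004).

Several lines of work are related. For exact data in one variable, the optimal bounds are the envelope of two perfect splines (Gaffney & Powell, 1976; Micchelli, Rivlin, & Winograd, 1976). In several variables, Fefferman and Klartag (2009a) fit smooth functions to noisy data, losing a factor that depends on $m$ and $n$. The underlying reduction to boundedly many data fails for factors near one (Fefferman & Klartag, 2009b). Fefferman (2009) attains such factors for a single interpolant. In identification, Novara, Nicolì, and Calafiore (2019) bound each first derivative separately, and Martin and Allgöwer (2021) enclose $f_o$ by Taylor sectors. Scenario methods use finitely many models, with probabilistic guarantees (Calafiore & Campi, 2006). Without data, the case $m=1$, $k=2$ amounts to an almost isometric embedding into a low dimensional $\ell_\infty$ space (see Neiman, 2016). We know of no earlier vertex result of the above size that is uniform in the data.

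Section 2 sets up the problem. Section 3 constructs local refitting operations, and Section 4 proves the vertex theorem. Optimal bounds are treated in Section 5, and stability and simulation in Section 6. Section 7 summarizes the construction, and Section 8 gives lower bounds.

## 2. The SM approach with smoothness of order $m$

The data satisfy $\tilde y^{t+1}=f_o(\tilde w^t)+d^t$, $t=1,\dots,T$. The regressors of interest form a set $W\subset\{w:\|w\|\le R\}$, where $\|\cdot\|$ is the Euclidean norm.

Functions are defined on $\mathbb R^n$ and have locally Lipschitz derivatives of order $m-1$. Fix any norm $|\cdot|_*$ on the arrays $\nabla^mf=(\partial^\alpha f)_{|\alpha|=m}$, and put $[f]\doteq\operatorname{ess\,sup}_w|\nabla^mf(w)|_*$.

*Prior assumption on $f_o$:* $[f_o]\le\gamma$, with $\gamma>0$.

*Prior assumption on noise:* $|d^t|\le\varepsilon^t$, with $\varepsilon^t\ge0$.

**Definition 1** (*Feasible sets*). For $s\ge0$,

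$$FSS(s)\doteq\{f:[f]\le s\gamma,\ |\tilde y^{t+1}-f(\tilde w^t)|\le s\varepsilon^t\ \ \forall t\},\qquad FSS\doteq FSS(1),$$

$$\mathcal B\doteq\{\varphi:[\varphi]\le\gamma,\ |\varphi(\tilde w^t)|\le\varepsilon^t\ \ \forall t\}.$$

These sets are convex, $\mathcal B$ is symmetric, and

$$FSS(s)+s'\mathcal B\subset FSS(s+s'),\qquad FSS(s)-FSS(s')\subset(s+s')\mathcal B.\tag{2}$$

**Assumption 1.** $FSS\ne\emptyset$, and no nonzero polynomial of degree below $m$ vanishes at all the $\tilde w^t$.

This is assumed throughout. The second condition is automatic for $m=1$, and without it $FSS$ is unbounded. It bounds the Taylor polynomial at $0$ of every member of $\mathcal B$ or $FSS(s)$. By the Arzelà–Ascoli theorem, these sets are then compact for locally uniform convergence of the derivatives of order below $m$.

Some results also require validation with a margin.

**Assumption 2.** There are $\kappa\in(0,1]$ and $f^0\in FSS(1-\kappa)$.

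Fix a resolution $h\in(0,R/2]$ and put $L\doteq\log_2(R/h)$.

**Definition 2** (*Negligible function*). A function $\psi$ is $h$-negligible at $w$ if $|\partial^\alpha\psi(w)|\le\gamma h^{m-|\alpha|}$ for all $|\alpha|<m$.

**Definition 3** (*Test set*). Let $0<\eta\le1$. Models $F_1,\dots,F_K\in FSS$ form a $(k,\eta,h)$-test set if, for all $f\in FSS$ and $w_1,\dots,w_k\in W$, there are an index $i$ and $f^+,f^-\in FSS$ such that

$$f-F_i-\eta(f^+-f^-)$$

is $h$-negligible at $w_1,\dots,w_k$.

**Remark.** The accuracy in Definition 3 is local, in the SM sense. Up to the resolution, the error in any linear quantity involving the $k$ points is at most $\eta$ times the uncertainty that the given data leave on that quantity. This uncertainty may be tiny for one quantity and huge for another, which is the main difficulty below.

The letters $C,c$ denote positive constants that depend only on $m,n,k$ and $|\cdot|_*$.

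## 3. Local refitting

In the lemmas and proofs of Sections 3 and 4 we take $\gamma=R=1$. This is achieved by replacing $f(w)$ with $f(Rw)/(\gamma R^m)$ and rescaling the data and $h$.

The jet of $f$ at $w$ is $J_wf\doteq(\partial^\alpha f(w))_{|\alpha|<m}\in\mathbb R^D$. For given $w_1,\dots,w_k$, write $Jf\doteq(J_{w_1}f,\dots,J_{w_k}f)\in\mathbb R^N$, where $N\doteq kD$. The size of a jet $p$ at scale $r>0$ is

$$|p|_r\doteq\max_\alpha|p_\alpha|/r^{m-|\alpha|}.$$

For $p\in\mathbb R^N$ the maximum also runs over the $k$ points. Then

$$(r/r')\,|p|_r\le|p|_{r'}\le(r/r')^m|p|_r,\qquad 0<r'\le r.\tag{3}$$

By Taylor's theorem there is a constant $C_0\ge1$ such that, whenever $[u]\le4$,

$$|\partial^\alpha u(z)|\le C_0(1+|J_xu|_r)\max(r,\|z-x\|)^{m-|\alpha|},\qquad|\alpha|<m,\tag{4}$$

$$|J_zu-J_xu|_r\le C_0(1+|J_xu|_r)\,\|z-x\|/r,\qquad\|z-x\|\le r.\tag{5}$$

The first lemma inserts one function into another at a small cost. Its logarithmic cutoff is the device behind the gentle partitions of unity of Fefferman (2009).

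**Lemma 1.** *Let $\Lambda\ge3$, $[F]\le2$, $[g]\le2$, and $|J_{x_j}(g-F)|_r\le3$ for $j=1,\dots,k$. Put $\varrho(z)=\min_j\|z-x_j\|$. There is a smooth $\theta$ with values in $[0,1]$, equal to $1$ where $\varrho\le r$ and to $0$ where $\varrho\ge\Lambda r$, such that*

$$[(1-\theta)F+\theta g]\le\max([F],[g])+C/\log\Lambda.$$

**Proof.** Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Set

$$\theta(z)=1-\prod_{j=1}^k\left(1-\chi\Bigl(\frac{\log(\|z-x_j\|/r)}{\log\Lambda}\Bigr)\right).$$

For $1\le|\beta|\le m$, the derivative $\partial^\beta\theta$ vanishes where $\varrho<r$ and is bounded by $C\varrho^{-|\beta|}/\log\Lambda$. Where $\varrho\ge r$, inequality (4) at the nearest $x_j$ gives $|\partial^\alpha(g-F)|\le C\varrho^{m-|\alpha|}$. By the Leibniz rule, $\nabla^m(F+\theta(g-F))$ differs from $(1-\theta)\nabla^mF+\theta\nabla^mg$ by at most $C/\log\Lambda$ almost everywhere. □

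We now build a short list of operations, chosen before the target function and the $k$ points are known. One of them will reduce the mismatch by any prescribed fixed factor.

**Lemma 2.** *Let $0<b\le1/4$ and $0<\delta<1$. There is a family $\mathcal M$ of at most $e^{C/b}\delta^{-C}L^2$ maps, defined on $FSS(2)$, with the following properties.*

(i) *Each map sends $FSS(s)$ into $FSS(s+2b/N)$, for $1+2b\le s\le2$.*

(ii) *Let $F\in FSS(2)$, $f\in FSS(1+2b)$, $w_1,\dots,w_k\in W$ and $h\le r\le C_0$. If $|J(f-F)|_r\le1$, then $|J(f-M(F))|_r\le\delta$ for some $M\in\mathcal M$.*

*For $k=1$, the factor $L^2$ can be replaced by $L$.*

**Proof.** By (3), after replacing $\delta$ with $2^{-m}\delta$, it suffices to treat the powers of two $r\in[h,2C_0]$. There are at most $CL$ of them. Fix one. Choose $\Lambda=e^{C/b}$ so that the loss in Lemma 1 is at most $2b/N$, and put $\tau=c\delta$ with $c$ small.

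*Tilings.* Consider the $(k+1)^n$ tilings by half-open cubes of side $6(k+1)\Lambda r$, with shifts in $6\Lambda r\{0,\dots,k\}^n$. In each coordinate, a point is closer than $3\Lambda r$ to a wall for at most one of the $k+1$ shifts. Hence, for any $k$ points, some tiling keeps each of them at distance at least $3\Lambda r$ from the boundary of its cube.

*Instructions.* Place a grid of spacing $\tau r/\sqrt n$ in the same way in every cube. Fix a $\tau$-net, for $|\cdot|_r$, of $\{P\in\mathbb R^D:|P|_r\le2\}$, with at most $(C/\tau)^D$ elements. An *instruction* for a cube $Q$ is a list of $k$ pairs $(x_j,P_j)$, where $P_j$ is in the net and $x_j$ is a grid point of $Q$ at distance at least $2\Lambda r$ from its boundary. The number of instructions is $I\le(C\Lambda/\tau)^{k(n+D)}$.

To execute an instruction on $F$, look for a function $g$ such that

$$\begin{gathered}[g]\le1+2b,\qquad|\tilde y^{t+1}-g(\tilde w^t)|\le(1+2b)\varepsilon^t\quad\text{for }\tilde w^t\in Q,\\ |J_{x_j}(g-F)-P_j|_r\le\tau\quad\text{for all }j.\end{gathered}\tag{6}$$

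If there is none, leave $F$ unchanged. Otherwise select a solution, by a fixed rule depending only on problem (6), and replace $F$ with the function $(1-\theta)F+\theta g$ of Lemma 1.

A map $M$ is given by a tiling and an assignment of instructions to the cubes that meet $W$. The changes take place in compact subsets of the interiors of distinct cubes, so their losses do not add up. At a measured regressor in a modified cube, the new value lies between those of $F$ and $g$. This proves (i).

*Assignments.* At most $X\le(C/h)^n$ cubes of a tiling meet $W$. There are at most $(XI)^k$ ways to prescribe instructions on between one and $k$ of them. A uniformly random assignment agrees with a given prescription with probability at least $I^{-k}$. By the union bound, some list of $\lfloor kI^k\log(XI)\rfloor+1$ assignments realizes every prescription (cf. Kleitman & Spencer, 1973). For $k=1$, the $I$ constant assignments suffice. Let $\mathcal M$ consist of these maps, over all scales and tilings. Since $\log X\le CL$, its size is as stated.

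*Proof of* (ii). Choose a tiling suited to $w_1,\dots,w_k$. For each $i$, take a grid point $x_i$ within $\tau r$ of $w_i$. By (5), $|J_{x_i}(f-F)|_r\le2$, so some $P_i$ in the net is within $\tau$ of this jet. To each cube containing some $w_i$, prescribe the corresponding pairs $(x_i,P_i)$, repeated if necessary. Let $M$ realize this prescription.

In these cubes $f$ itself solves (6). So a solution $g$ is selected, and it satisfies $|J_{x_i}(g-f)|_r\le2\tau$. By (5), $|J_{w_i}(g-f)|_r\le C\tau\le\delta$. Finally, $M(F)=g$ near $w_i$. □

## 4. The vertex theorem

Applying Lemma 2 at every scale down to $h$ would take a number of steps proportional to $L$. The number of models would be a power of $1/h$, and the losses in (i) would accumulate. The next lemma shows that $N$ steps are enough. Any mismatch that survives a step reveals a new direction in which the data leave room, and later mismatches in that direction can be absorbed by moving the target slightly.

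Related inductions on the large directions of a convex set of jets occur in Fefferman (2005) and Carruth, Frei-Pearson, Israel, and Klartag (2020).

Fix $w_1,\dots,w_k$, and let $\sigma\doteq J\mathcal B$. This is a compact symmetric convex subset of $\mathbb R^N$. Its gauge is $\|p\|_\sigma\doteq\inf\{a>0:p\in a\sigma\}$, which may be infinite. Call a subspace $V\subset\mathbb R^N$ *absorbing at scale $r$* if $\|v\|_\sigma\le6|v|_r$ for all $v\in V$.

**Lemma 3.** *Let $0<\delta\le1/12$, let $V$ be absorbing at scale $r$, and suppose $|p|_r\le\delta^m$ and $\|p\|_\sigma\le4$. Then there is $v\in V$ with $\|v\|_\sigma\le12\delta$ for which one of the following holds:*

(i) *$p=v$;*

(ii) *$p\notin V$, and there is $r'\le\delta r$ such that $|p-v|_{r'}=1$ and $V+\mathbb Rp$ is absorbing at scale $r'$.*

**Proof.** If $p\in V$, take $v=p$. Otherwise put $\Phi(s)=\min_{v\in V}|p-v|_s$. By (3), $\Phi$ is continuous, tends to infinity as $s\to0$, and satisfies $\Phi(\delta r)\le1$. Choose $r'\le\delta r$ with $\Phi(r')=1$. Let $v$ attain this minimum and put $q=p-v$.

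By (3), $|v|_r\le|p|_r+|q|_r\le2\delta$. Hence $\|v\|_\sigma\le12\delta\le1$ and $\|q\|_\sigma\le5$.

Take $x=v'+aq$ with $v'\in V$. Its distance from $V$ in the norm $|\cdot|_{r'}$ is $|a|$. Thus $|a|\le|x|_{r'}$ and $|v'|_{r'}\le2|x|_{r'}$. Using (3) again,

$$\|x\|_\sigma\le6|v'|_r+5|a|\le(12\delta+5)|x|_{r'}\le6|x|_{r'}.\qquad\square$$

**Lemma 4.** *Let $0<b\le1/4$. There is a set $\mathcal V\subset FSS(1+4b)$ with at most $e^{C/b}L^{2kD}$ elements, or $e^{C/b}L^D$ if $k=1$, with the following property. For all $f\in FSS(1+b)$ and $w_1,\dots,w_k\in W$, there are $F\in\mathcal V$ and $\varphi\in b\mathcal B$ with $|J(f+\varphi-F)|_h\le1$.*

**Proof.** *Construction.* By (2), the set $J_0FSS(1+b)$ of jets at the origin lies in a translate of $3J_0\mathcal B$. Take a maximal subset that is $b/2$-separated in the gauge of $J_0\mathcal B$. Comparing volumes in the span of $J_0\mathcal B$ shows that it has at most $(1+12/b)^D$ elements. Let $\mathcal V_0\subset FSS(1+b)$ contain one function for each of these jets.

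Put $\delta=b/(24N)$, and take $\mathcal M$ from Lemma 2 with $\delta^m$ in place of $\delta$. Define

$$\mathcal V_{j+1}=\mathcal V_j\cup\{M(F):M\in\mathcal M,\ F\in\mathcal V_j\},\qquad\mathcal V=\mathcal V_N.$$

Then $\mathcal V_j\subset FSS(1+2b+2bj/N)$. Moreover $|\mathcal V|\le|\mathcal V_0|(1+|\mathcal M|)^N$, which gives the stated size.

*Start of the approximation.* Let $f$ and the points be given. Choose $F_0\in\mathcal V_0$ and $\varphi_0\in(b/2)\mathcal B$ with $J_0(f+\varphi_0-F_0)=0$. Put $p_0=J(f+\varphi_0-F_0)$. If $p_0=0$ we are done. Otherwise (4) gives $|p_0|_1\le C_0$, so by (3) there is $r_0\le C_0$ with $|p_0|_{r_0}=1$. By (2), $\|p_0\|_\sigma\le4$. Hence the line $\mathbb Rp_0$ is absorbing at scale $r_0$.

*Induction.* Suppose that, for some $j<N$, we have $F_j\in\mathcal V_j$, $\varphi_j\in(b/2+12\delta j)\mathcal B$ and $r_j\le C_0$ such that:

- $|J(f+\varphi_j-F_j)|_{r_j}=1$;
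- some subspace $V_j$ of dimension $j+1$ is absorbing at scale $r_j$.

If $r_j\le h$, we are done by (3). Otherwise apply Lemma 2 to the target $f+\varphi_j\in FSS(1+2b)$. It gives $F_{j+1}\in\mathcal V_{j+1}$ such that $p=J(f+\varphi_j-F_{j+1})$ satisfies $|p|_{r_j}\le\delta^m$. By (2), $\|p\|_\sigma\le4$.

The vector $v$ of Lemma 3 equals $J\psi$ for some $\psi\in12\delta\mathcal B$. Put $\varphi_{j+1}=\varphi_j-\psi$, so that

$$J(f+\varphi_{j+1}-F_{j+1})=p-v.$$

In case (i) of Lemma 3 this vanishes, and we are done. In case (ii) the induction hypothesis holds for $j+1$.

For $j=N-1$ we have $V_j=\mathbb R^N$, so case (i) must occur. All the corrections $\varphi_j$ lie in $(b/2+12\delta N)\mathcal B=b\mathcal B$. □

The main results follow.

**Theorem 1** (*Vertex theorem*). *Let Assumption 1 hold, and let $k\ge1$, $0<\eta\le1$. There is a polytope $\mathcal P\subset FSS(1+\eta)$ with at most $e^{C/\eta}L^{2kD}$ vertices such that, for all $f\in FSS$ and $w_1,\dots,w_k\in W$, some $g\in\mathcal P$ makes $f-g$ $h$-negligible at $w_1,\dots,w_k$. For $k=1$, the exponent $2kD$ can be replaced by $D$.*

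**Proof.** Let $\mathcal P$ be the convex hull of the set $\mathcal V$ of Lemma 4, with $b=\eta/4$. Put $S=J\mathcal P+\{p:|p|_h\le1\}$. Every element of $f+b\mathcal B$ lies in $FSS(1+b)$, so Lemma 4 gives

$$Jf+b\sigma\subset S+b\sigma.$$

The sets $S$ and $\sigma$ are compact and convex. Taking support functions and cancelling that of $b\sigma$ yields $Jf\in S$. □

In particular, take any $k$ steps of a trajectory of $y^{t+1}=f(w^t)+d^t$, with $f\in FSS$, $w^t\in W$ and $|d^t|\le\varepsilon$. If $\gamma h^m\le\eta\varepsilon$, the same steps are produced exactly by a single time invariant model in $\mathcal P$, with noise at most $(1+\eta)\varepsilon$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $k\ge1$, $0<\eta\le1$. There is a $(k,\eta,h)$-test set with at most $e^{C/(\eta\kappa^2)}L^{2kD}$ members. For $k=1$, the exponent $2kD$ can be replaced by $D$.*

**Proof.** Use Lemma 4 with $b=\eta\kappa^2/7$, and put $\mu=4b/\kappa\le1$. Replace each $F\in\mathcal V$ with $\hat F=(1-\mu)F+\mu f^0$. Since $(1-\mu)(1+4b)+\mu(1-\kappa)\le1$, we have $\hat F\in FSS$.

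Given $f$ and the points, take $F$ and $\varphi$ from Lemma 4. Then

$$f-\hat F=(f+\varphi-F)+\psi,\qquad\psi=\mu(F-f^0)-\varphi\in(3\mu+b)\mathcal B\subset2\eta\kappa\mathcal B.$$

The functions $f^\pm=f^0\pm\psi/(2\eta)$ belong to $FSS$, and $\psi=\eta(f^+-f^-)$. □

## 5. Optimal bounds and estimate

In Sections 5 and 6, Assumption 2 holds and $\varepsilon\doteq\min_t\varepsilon^t>0$.

The optimal bounds are $\overline f(w)\doteq\sup_{f\in FSS}f(w)$ and $\underline f(w)\doteq\inf_{f\in FSS}f(w)$. Put $\Delta(w)\doteq\overline f(w)-\underline f(w)$. The least error that any estimate can guarantee at $w$ is $\Delta(w)/2$. Since $f^0\pm\kappa\varepsilon\in FSS$,

$$\Delta(w)\ge2\kappa\varepsilon.\tag{7}$$

**Theorem 3.** *Let $F_1,\dots,F_K$ be a $(1,\eta,h)$-test set, with $\gamma h^m\le2\eta\kappa\varepsilon$. Put $\hat f=\frac12(\max_iF_i+\min_iF_i)$. Then, everywhere on $W$:*

(i) $0\le\overline f-\max_iF_i\le2\eta\Delta$ *and* $0\le\min_iF_i-\underline f\le2\eta\Delta$;

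(ii) $|f-\hat f|\le(1+2\eta)\Delta/2$ *for every* $f\in FSS$.

**Proof.** By Definition 3 and (7), every feasible value at $w$ is within $\eta\Delta(w)+\gamma h^m\le2\eta\Delta(w)$ of some $F_i(w)$. As the $F_i$ are feasible, (i) follows. Hence $\hat f$ is within $\eta\Delta$ of $\frac12(\overline f+\underline f)$, which gives (ii). □

For fixed $\eta$ and $\kappa$, Theorem 2 provides such a set with $O(\log^D(2+\gamma R^m/\varepsilon))$ members, whatever $T$ is. If $\eta<1/4$, the spread of the models is a guaranteed error certificate, because $\Delta\le(\max_iF_i-\min_iF_i)/(1-4\eta)$.

## 6. Stability and simulation

Let $G$ be such that $|f(w)-f(v)|\le G\|w-v\|_\infty$ for all $w,v\in W$ and $f\in FSS$. A finite $G$ exists by Assumption 1. For $m=1$ and the Euclidean norm one may take $G=\gamma\sqrt n$.

### 6.1. A finite stability test

Consider two arbitrary output sequences $y,z$ and a common input, of finite or infinite length, whose regressors $w^t,v^t$ lie in $W$. For a model $f$, put

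$$x^t=\|w^t-v^t\|_\infty,\qquad e_f^t=\bigl(y^{t+1}-f(w^t)\bigr)-\bigl(z^{t+1}-f(v^t)\bigr).$$

**Definition 4** (*Incremental stability*). Let $A\ge1$ and $0<\rho<1$. The model $f$ is $(A,\rho)$-stable with offset $\zeta$ if every such pair of sequences satisfies

$$x^t\le A\rho^tx^0+A\sum_{j=0}^{t-1}\rho^{t-1-j}\bigl(|e_f^j|+\zeta\bigr).$$

It is $(A,\rho)$-stable if this holds with $\zeta=0$.

This is the exponential form of incremental input-to-state stability (Angeli, 2002), with respect to the equation error.

**Theorem 4.** *Let $A\ge1$, $0<\rho<\rho'<1$ and $\rho_1=(\rho+\rho')/2$. Choose $\ell\ge1$ with $A\rho_1^\ell\le(\rho')^\ell$, and $\eta$ with $4AG\eta\le\rho_1-\rho$. Suppose that every member of a $(2\ell,\eta,h)$-test set is $(A,\rho)$-stable. Then:*

(i) *every $f\in FSS$ is $(A^2,\rho')$-stable with offset $2\gamma h^m$;*

(ii) *if $m\ge2$ and $A\gamma h^{m-1}\le c(\rho_1-\rho)$, for a suitable constant $c$, the offset can be taken to be zero.*

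**Proof.** Fix $f\in FSS$ and a pair of sequences. Let $F$ be the test model given by Definition 3 for the points $w^j,v^j$, $0\le j<\ell$. Put $a^j=|e_f^j|+2\gamma h^m$. Then

$$|e_F^j|\le a^j+2G\eta\,x^j,\qquad j<\ell.\tag{8}$$

Define $\xi^0=Ax^0$ and $\xi^{j+1}=\rho\xi^j+A|e_F^j|$. Stability of $F$ gives $x^j\le\xi^j$, so (8) implies $\xi^{j+1}\le\rho_1\xi^j+Aa^j$. Therefore

$$x^t\le A\rho_1^tx^0+A\sum_{j<t}\rho_1^{t-1-j}a^j,\qquad t\le\ell.\tag{9}$$

The same argument applies on each later window of length $\ell$, possibly with another test model. By induction and the choice of $\ell$, every multiple $t$ of $\ell$ satisfies

$$x^t\le(\rho')^tx^0+A\sum_{j<t}(\rho')^{t-1-j}a^j.$$

One more use of (9), on an incomplete window, proves (i).

For (ii), the function $\psi=f-F-\eta(f^+-f^-)$ has $[\psi]\le4\gamma$ and is $h$-negligible at $w^j$ and $v^j$. It satisfies

$$|\psi(w^j)-\psi(v^j)|\le C\gamma h^{m-1}x^j.$$

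This is immediate if $\|w^j-v^j\|\ge h$, and follows from (5) with $r=h$ otherwise. So (8) holds with $a^j=|e_f^j|$ and with $2G\eta+C\gamma h^{m-1}$ in place of $2G\eta$. For small $c$ this coefficient is at most $(\rho_1-\rho)/A$, and the rest is unchanged. □

Either outcome of the test is informative. If all test models pass and the prior assumptions are true, the unknown system is stable in the stated sense. If one fails, it is an unfalsified system, so no method can certify $(A,\rho)$-stability from the available information.

### 6.2. Simulation over an infinite horizon

Fix an initial regressor and an infinite input sequence. Let $y_f^t$ and $w_f^t$ be the outputs and regressors of $y^{t+1}=f(w^t)$, and suppose that $w_f^t\in W$ for all $t$ and all $f\in FSS$. Put

$$\Delta_s\doteq\sup_t\ \sup_{f,g\in FSS}|y_f^t-y_g^t|.$$

No estimate of the output sequence can guarantee a uniform error below $\Delta_s/2$.

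**Theorem 5.** *Let the members $F_i$ of an $(\ell,\eta,h)$-test set be $(A,\rho)$-stable, with $A\rho^\ell\le\eta$ and $\gamma h^m\le2\eta\kappa\varepsilon$. For every initial regressor and input as above, the estimate $\hat y^t=\frac12(\max_iy_{F_i}^t+\min_iy_{F_i}^t)$ satisfies*

$$\sup_t\sup_{f\in FSS}|y_f^t-\hat y^t|\le(1+H\eta)\frac{\Delta_s}2,\qquad H=1+\frac{2A(1+G)}{1-\rho}.$$

**Proof.** Fix $f$ and $t\ge1$, and put $t_0=\max(0,t-\ell)$. Take $F,f^+,f^-$ from Definition 3 for the points $w_f^j$, $t_0\le j<t$.

The regressors of two feasible simulations differ by at most $\Delta_s$ in the maximum norm. Comparing with the simulations of $f^+$ and $f^-$ gives $|(f^+-f^-)(w_f^j)|\le(1+2G)\Delta_s$. Inequality (7) at the initial regressor gives $\gamma h^m\le\eta\Delta_s$. Hence

$$|(f-F)(w_f^j)|\le2(1+G)\eta\Delta_s,\qquad t_0\le j<t.$$

Apply the stability of $F$, from time $t_0$, to the sequences $y_f$ and $y_F$. Here $e_F^j=(f-F)(w_f^j)$. The initial term vanishes if $t_0=0$, and is at most $A\rho^\ell\Delta_s\le\eta\Delta_s$ otherwise. Thus $|y_f^t-y_F^t|\le H\eta\Delta_s$.

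At each time, the range of the test outputs therefore lies inside the range of all feasible outputs, and reaches within $H\eta\Delta_s$ of both ends. The two midpoints differ by at most $H\eta\Delta_s/2$. □

## 7. Summary of the construction

1. Choose $k,\eta,h$, and the value of $b$ used in Theorem 1 or 2.
2. Select the initial models $\mathcal V_0$ from a net of the feasible jets at the origin.
3. Form the list $\mathcal M$ of scales, tilings and assignments. This list does not depend on the data.
4. Apply to the initial models all sequences of at most $kD$ maps from $\mathcal M$.
5. Take the convex hull for Theorem 1, or shrink toward $f^0$ for Theorem 2.

Each map solves convex feasibility problems (6) on disjoint subsets of the data. For $m=1$ and the Euclidean norm, (6) is the validation problem of Milanese and Novara (2004) with $k$ additional data, and their central estimate is a solution whenever one exists. For $m=2$ and the spectral norm, it is a finite convex program, by the interpolation conditions of Wells (1973) and Le Gruyer (2009).

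The vertices need not be tabulated. The jet of $M(F)$ at a point requires one problem (6) and the jets of $F$ at $k+1$ points. Given $\mathcal V_0$ and $\mathcal M$, evaluating a vertex therefore requires at most $(k+1)^{kD}$ local problems.

## 8. Examples

Two examples show that the logarithmic factors cannot be removed. Both use a standard square function estimate. For $u:[0,1]\to\mathbb R$, put

$$\lambda_{a,s}(u)=s^{-m}\sum_{j=0}^{m+1}(-1)^j\binom{m+1}{j}u(a+js).$$

Then $|\lambda_{a,s}(u)|\le2\|u^{(m)}\|_\infty$, and

$$\sum_s\int\lambda_{a,s}(u)^2\,da\le C\|u^{(m)}\|_\infty^2.\tag{10}$$

Here $s$ runs over powers of two, and $a$ over the values for which all the points lie in $[0,1]$.

To see (10), extend $u^{(m)}$ by zero. Then $a\mapsto\lambda_{a,s}(u)$ is its convolution with a kernel whose Fourier transform has modulus $|e^{is\xi}-1|^{m+1}/|s\xi|^m$. The squares of these moduli have a bounded sum over $s$, and Plancherel's theorem applies.

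Below, a *random scale* is uniform among the powers of two in $[h^{1/2},h^{1/4}]$. For small $h$ there are at least $\frac15\log_2(1/h)$ of these.

### 8.1. Example 1: the exponent grows linearly with $k$

Let $\gamma=R=1$ and let $W$ be the unit ball. Take zero outputs, at regressors that satisfy Assumption 1 and lie outside the ball of radius 2.

**Theorem 6.** *There is $c_0>0$, independent of $k$, with the following property. For $k\ge m+2$ and all sufficiently small $h$, any polytope in $FSS(2)$ with the matching property of Theorem 1 has at least $cL^{c_0k}$ vertices.*

**Proof.** Put $\nu=\lfloor k/(m+2)\rfloor$. For $i=1,\dots,\nu$, choose independently a random scale $s_i$ and a point $a_i$ uniform in the middle third of $[(i-1)/\nu,i/\nu]$. Let $\lambda_i(f)$ be $\lambda_{a_i,s_i}$ applied to $a\mapsto f(ae_1)$, where $e_1$ is the first coordinate vector.

Let $\chi$ be smooth and supported in the open unit ball, with $\chi(0)=1$, and put $\beta=1/[\chi]$. For small $h$, the terms of

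$$f(w)=\beta\sum_is_i^m\chi\bigl((w-a_ie_1)/s_i\bigr)$$

have disjoint supports, $f\in FSS$, and $\lambda_i(f)=\beta$ for all $i$.

These functionals involve at most $k$ points, and an $h$-negligible error changes each by at most $2^{m+1}h^{m/2}\le\beta/2$. Hence some vertex $F$ has $\sum_i\lambda_i(F)\ge\nu\beta/2$. On $FSS(2)$ we have $|\lambda_i|\le C_1$, with $C_1$ independent of $k$. So $\lambda_i(F)\ge\beta/4$ for at least $\nu'=\lceil\nu\beta/(4C_1)\rceil$ indices.

For a fixed $F$, the events $\lambda_i(F)\ge\beta/4$ are independent. By (10) and Chebyshev's inequality, each has probability at most $C/L$. A union bound over the $K$ vertices and the sets of indices gives $1\le K2^\nu(C/L)^{\nu'}$. Since $\nu\ge k/(2m+4)$, the claim follows. □

### 8.2. Example 2: no fixed number of models gives the optimal bounds

For $m=1$ two models give the optimal bounds. We show that for $m=2$ no fixed number suffices in general, even approximately.

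Let $n=4$, $\gamma=1$ and $W=[0,1]^4$. For $0<\tau\le1$ use the norm

$$|\nabla^2f|_*=\max\Bigl(\max_i|\partial_i^2f|,\ \tau^{-1}\max_{i\ne j}|\partial_i\partial_jf|\Bigr),$$

which expresses weak interaction between regressors.

Put $\omega=(1,-3,3,-1)$, $\mathbf 1=(1,1,1,1)$, and $v_i=e_i-\omega_ie_1$ for $i=2,3,4$. Let $1/h$ be an integer. The regressors are $a\mathbf 1$ and $a\mathbf 1+hv_i$ for $a\in\{0,h,\dots,1\}$, with noise bound $2h^2$, together with $e_1$, with noise bound $1$. All outputs are zero. Then $T=4/h+5$, both assumptions hold with $\kappa=1$, and $\underline f=-\overline f$.

**Theorem 7.** *For a suitable fixed $\tau$ and all sufficiently small $h$, if $F_1,\dots,F_K\in FSS(2)$ satisfy $\max_iF_i\ge\overline f/2$ on $W$, then $K\ge c\log T$.*

**Proof.** Let $a$ be uniform in $[0,1/2]$, let $s$ be a random scale, and put $w_{a,s}=a\mathbf 1+s(0,1,2,3)$.

Take a smooth $\chi:\mathbb R\to[0,1]$ supported in $(-1,1)$, with $\chi(0)=1$. Put $\beta=1/(3\|\chi''\|_\infty)$, and define

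$$f(x_1,\dots,x_4)=\beta s^2\sum_i\omega_i\chi\bigl((x_i-a)/s\bigr).$$

Then $[f]\le1$. Since $\omega\cdot\mathbf 1=\omega\cdot v_i=0$, Taylor's theorem gives $|f|\le2h^2$ at all regressors other than $e_1$. Also $|f(e_1)|\le1$. Thus $f\in FSS$, and $\overline f(w_{a,s})\ge f(w_{a,s})=\beta s^2$.

Now let $F\in FSS(2)$. The implied constants below do not depend on $\tau$. The data give $\nabla F(x\mathbf 1)\cdot v_i=O(h)$ at the grid points, and hence for all $x\in[0,1]$. Let $u$ be a primitive of $x\mapsto\partial_1F(x\mathbf 1)$. Then $|u''|\le8$, and

$$\partial_iF(x\mathbf 1)=\omega_iu'(x)+O(h),\qquad F(x\mathbf 1)=O(h^2).$$

Move from $a\mathbf 1$ to $w_{a,s}$ one coordinate at a time. When the moving coordinate $i$ equals $x$, the others are within $3s$ of $x$. So $\partial_iF$ differs from $\partial_iF(x\mathbf 1)$ by $O(\tau s)$. Integration gives

$$F(w_{a,s})=s^2\lambda_{a,s}(u)+O(\tau s^2+hs).$$

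For small $\tau$ and $h$, the inequality $F(w_{a,s})\ge\beta s^2/2$ therefore forces $\lambda_{a,s}(u)\ge\beta/4$. By (10), this has probability at most $C/\log(1/h)$. It must hold for at least one $F_i$, whatever $a$ and $s$ are. Hence $K\ge c\log(1/h)$. □

## 9. Conclusions

For questions involving a bounded number of regressors, a nonparametric feasible set can be replaced by a polytope with polylogarithmically many vertices, at the price of a factor $1+\eta$ in the prior bounds and a finite resolution. This holds for every order of smoothness and for all data satisfying Assumption 1. With a validation margin and positive noise bounds, finitely many unfalsified models yield nearly optimal pointwise bounds and a stability test. When they are stable and trajectories stay in the domain, they also yield nearly optimal simulation.

Several problems remain. The exponent of the logarithm is of order $k$, but its exact value is not determined. The constants are exponential in $1/\eta$ and grow quickly with $n$ and $k$, so the construction is not yet a practical procedure. Finally, Theorem 4 reduces robust stability to the stability of finitely many known nonlinear models, each of which must still be analysed.
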